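# Exact Minimax Regret of Age Optimal Sampling for Unreliable Channels

Claude

*Autonomous unpublished manuscript*

**Abstract**—We study a sensor that sends status updates over a channel with packet loss probability $\alpha$ and random round-trip delay at most $B$. The channel statistics are unknown, and we ask how the cost of learning them depends on $\alpha$. We prove that the minimax Age of Information (AoI) regret after $K$ successful transmissions is
$$\frac{B^2}{8}\left(\ln K-2\ln\ln K\right)+O(B^2),$$
uniformly over $\alpha\in[0,1)$. Losses therefore change the worst-case regret by at most an absolute multiple of $B^2$. The bound is attained by an algorithm with no tuning parameters, which uses the round-trip time of every packet. The existing Robbins–Monro algorithms for this channel see only the total delay of each run of lost packets. We show that the minimax regret under this restriction is $\Theta\big(B^2(1-\alpha)^{-1/2}\ln K\big)$. Finally, when only $\alpha$ is unknown, the sharp coefficient of $\ln K$ falls to $(17-12\sqrt2)B^2/8$.

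## I. Introduction

A remote monitor can act only on the updates it has received. The Age of Information [2] measures how old the newest of them is. When delays are random, the age is minimized by a threshold rule that pauses after an unusually fast delivery [3]. Pan *et al.* [4] extended this rule to channels with packet losses and two-way delay. Their sensor applies a threshold after an acknowledgment (ACK) and resamples at once after a negative acknowledgment (NACK).

The threshold depends on the channel statistics, so in practice it must be learned. For reliable channels, Tsai and Wang [6] gave convergent online algorithms, and Tang *et al.* [5] proved logarithmic upper and lower regret bounds whose constants do not match. Neely [7] obtained related rates for general renewal systems. Recent work treats online rate optimization in other status update models [8] and delayed feedback over a known erasure channel [9].

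The closest work is that of He *et al.* [1], who allow both losses and two-way delay. They merge the delays of consecutive lost packets into one *virtual delay*, run a Robbins–Monro recursion, and add momentum to reduce its fluctuations. Their regret bound is
$$2\,L_{\rm ub}^4\,\overline D_{\rm lb}^{-2}\,(1+\ln K),\qquad L_{\rm ub}\ge M_{\rm ub}B.$$
Here $\overline D_{\rm lb}$ is a known lower bound on the mean total delay per delivery, and $M_{\rm ub}$ bounds the number of attempts per delivery. Under independent losses no finite $M_{\rm ub}$ exists. Their converse perturbs $\alpha$ and keeps the delays fixed. Both bounds suggest that losses make learning harder, but neither determines whether they do.

We answer this question in the setting of the regret bounds of [1], which has no sampling frequency constraint. Our contributions are as follows.

- We determine the minimax regret up to an additive absolute multiple of $B^2$, and find that it does not depend on $\alpha$ (Theorems 1 and 2). The algorithm knows neither $\alpha$ nor $B$. To our knowledge, even the leading constant is new for $\alpha=0$.
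- We find the sharp leading constant when only $\alpha$ is unknown (Theorem 3). It is less than 3% of the constant for unknown delays.
- We prove that learning from the virtual delay multiplies the minimax regret by $\Theta((1-\alpha)^{-1/2})$ (Theorem 4). No choice of step size or momentum removes this factor.

Our converses sum the van Trees inequality [10] over time, a method familiar from dynamic pricing [11]. A negative iterated-logarithm term also occurs in the minimax regret of Gaussian density estimation [12]. Inferring a distribution from its random sums, as in Theorem 4, is known as decompounding [13], [14].

Section II gives the model and Section III the algorithm. Sections IV and V state the results, and Section VI proves them.

## II. Problem Formulation

### A. System Model

Each sample is lost with probability $\alpha\in[0,1)$. Put $q=1-\alpha$ and $r=\alpha/q$. The sample has forward delay $D^F\ge0$, and its ACK or NACK has backward delay $D^B\ge0$. Losses are i.i.d. The pairs $(D^F,D^B)$ are i.i.d. with law $\mathbb P$ and are independent of the losses. The sensor samples again only after the feedback arrives.

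**Assumption 1.** The round-trip delay $D=D^F+D^B$ satisfies $D\le B$ and $\mathbb E D>0$. The set of such laws is denoted by $\mathcal P_B$.

Epoch $k$ starts at the sampling time $S_k$ of the $k$-th successful packet, with $S_1=0$. It contains that packet and the $M_k-1$ lost packets that follow, so $\Pr(M_k=m)=q\alpha^{m-1}$. Let $D_{k,1},\dots,D_{k,M_k}$ be their round-trip delays. As in [1], the *actual* and *virtual* delays are
$$D_k^{\rm a}=D_{k,1},\qquad D_k^{\rm v}=\sum_{j=2}^{M_k}D_{k,j}.$$
We write $\mu=\mathbb E D^{\rm v}=r\,\mathbb E D$.

After the feedback for packet $(k,j)$, the sensor waits for a time $W_{k,j}\ge0$. A policy in $\Pi$ chooses each wait from the observed history and an independent random seed. We require the epoch lengths $T_k=S_{k+1}-S_k$ to have finite second moments.

### B. Age of Information

The age $A(t)$ is the time since the newest delivered sample was taken, with $A(0)=0$. Setting $T_0=0$, we have
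$$\int_{S_k}^{S_{k+1}}A(t)\,dt=D^F_{k,1}T_{k-1}+\tfrac12T_k^2. \tag{1}$$

### C. Problem Formulation

Let $\mathrm{AoI}_{\rm opt}$ be the minimum long-run average age for a known channel. We use the regret of [1]:
$$R_K=\mathbb E\int_0^{S_{K+1}}A(t)\,dt-\mathbb E[S_{K+1}]\,\mathrm{AoI}_{\rm opt}.$$

**Problem 1.** For each $\alpha$, determine
$$R_K^\star(\alpha)=\inf_{\pi\in\Pi}\ \sup_{\mathbb P\in\mathcal P_B}R_K,$$
where the policy may depend on $\alpha$, $B$ and $K$.

Throughout, $c$ and $C$ are positive absolute constants, and $C_\alpha$ depends only on $\alpha$. Their values may change between occurrences.

## III. Problem Resolution

### A. A Per-Packet Perspective

The policy with threshold $x\ge0$ waits $(x-D_k^{\rm a})^+$ after an ACK and does not wait after a NACK. Under this policy, the packets of epoch $k$ occupy the times
$$L_{k,1}(x)=\max\{D_{k,1},x\},\qquad L_{k,j}(x)=D_{k,j}\quad(j\ge2).$$
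Define
$$L_k(x)=\sum_{j=1}^{M_k}L_{k,j}(x),\qquad X_k(x)=\sum_{j=1}^{M_k}\Big(\tfrac12L_{k,j}(x)^2-xL_{k,j}(x)\Big).$$
The function $X_k$ is continuously differentiable, and
$$X_k'(x)=-L_k(x),\qquad X_k(0)\ge0\ge X_k(B/2). \tag{2}$$

By [4, Theorem 1], in the form given in [1, Section III], a threshold policy is optimal and
$$\mathrm{AoI}_{\rm opt}=\mathbb E D^F+\mu+\gamma^\star.$$
The optimal threshold $\gamma^\star$ is the root of
$$\mathbb E\big[\tfrac12L_{k,1}(x)^2-xL_k(x)\big]+N=0,\qquad N=\tfrac12\mathbb E(D^{\rm v})^2-\mu^2. \tag{3}$$

Independent losses simplify this equation. Let $Z_1$ be a bounded function of $D_{k,1}$, and let $Z_j=f(D_{k,j})$ for $j\ge2$, with $f$ bounded. Since $\mathbb E[M_k-1]=r$ and $\mathbb E[(M_k-1)(M_k-2)]=2r^2$, expanding the square gives
$$\mathbb E\Big(\sum_jZ_j\Big)^2=\mathbb E\sum_jZ_j^2+2\,\mathbb E\Big[\sum_{j\ge2}Z_j\Big]\,\mathbb E\Big[\sum_jZ_j\Big], \tag{4}$$
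where all sums end at $M_k$. Taking $Z_1=0$ and $f(t)=t$ yields $N=\frac r2\mathbb E D^2$. Hence (3) says $\mathbb E X_k(x)=0$, or equivalently
$$\tfrac12\mathbb E D^2-x\,\mathbb E D-\tfrac q2\,\mathbb E\big[((x-D)^+)^2\big]=0. \tag{5}$$
In particular, $0<\gamma^\star\le\mathbb E D^2/(2\mathbb E D)\le B/2$.

### B. An Online Algorithm

The algorithm solves the empirical version of (5).

**Algorithm 1.** Set $\hat\gamma_0=0$. For $k=1,2,\dots$:

1. In epoch $k$, wait $(\hat\gamma_{k-1}-D_k^{\rm a})^+$ after the ACK, and resample immediately after each NACK.
2. When the next ACK arrives, let $\hat\gamma_k$ be the nonnegative root of
$$\sum_{i\le k}X_i(x)=\sum_{i\le k}\sum_{j\le M_i}\Big(\tfrac12D_{i,j}^2-xD_{i,j}\Big)-\tfrac12\sum_{i\le k}\big((x-D_i^{\rm a})^+\big)^2=0.$$

By (2), the root is unique and lies in $[0,B/2]$. The algorithm stores the actual delays. Lost packets enter only through two running sums.

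## IV. Theoretical Analysis

We first bound the regret of Algorithm 1 and then give the converse. Write $\ln^+=\max\{\ln,0\}$.

**Theorem 1.** For all $\alpha\in[0,1)$, $\mathbb P\in\mathcal P_B$ and $K\ge2$, Algorithm 1 satisfies
$$R_K\le\frac{B^2}{8}\min\Big\{1-\frac{\gamma^\star}{B},\ \frac{(1-\alpha)B}{\mathbb E D}\Big\}\ln^+\!\Big(\frac{K(\gamma^\star)^2}{B^2}\Big)+CB^2. \tag{6}$$
Consequently,
$$R_K\le\frac{B^2}{8}(\ln K-2\ln\ln K)+CB^2. \tag{7}$$

**Theorem 2.** For all $\alpha\in[0,1)$ and $K\ge2$,
$$R_K^\star(\alpha)\ge\frac{B^2}{8}(\ln K-2\ln\ln K)-CB^2.$$

**Remark 1.** The worst-case regret of Algorithm 1 is thus within $CB^2$ of that of the best policy that is told $\alpha$, $B$ and $K$. For a fixed delay distribution, (6) also shows that the coefficient of $\ln K$ tends to zero as $\alpha\to1$.

**Remark 2.** The hardest channels are usually fast and occasionally stall for a time $B$. For a given small threshold $\gamma^\star$, the number of stalls in $k$ epochs is approximately Poisson with mean $k(\gamma^\star/B)^2$, whatever the value of $\alpha$. Estimating $\gamma^\star$ then amounts to estimating the square root of a Poisson mean, with variance about $B^2/(4k)$. Each epoch costs half the squared error, which explains the constant $1/8$.

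Next, suppose that the delay distribution is known, as in the converse of [1]. Put $\kappa=3-2\sqrt2$, so that $\kappa^2=17-12\sqrt2\approx0.0294$.

**Theorem 3.** As $K\to\infty$,
$$\sup_{\mathbb P\in\mathcal P_B}\ \inf_{\pi\in\Pi}\ \sup_{\alpha\in[0,1)}R_K=\Big(\frac{\kappa^2}{8}+o(1)\Big)B^2\ln K.$$

## V. Learning from the Virtual Delay

Let $\Pi^{\rm v}\subset\Pi$ consist of the policies that do not wait after a NACK and choose $W_{k,1}$ from
$$(D_i^{\rm a},D_i^{\rm v})_{i<k},\quad D_k^{\rm a},\quad\text{and the random seed}.$$
Without a frequency constraint, both algorithms of [1] belong to $\Pi^{\rm v}$ for any fixed step sizes, clipping interval and momentum factor. Define $R_K^{\rm v}(\alpha)$ as in Problem 1, with $\Pi^{\rm v}$ in place of $\Pi$.

**Theorem 4.** For all $\alpha\in[0,1)$ and $K\ge2$,
$$\frac{cB^2\ln K}{\sqrt{1-\alpha}}-C_\alpha B^2\ \le\ R_K^{\rm v}(\alpha)\ \le\ \frac{CB^2\ln K}{\sqrt{1-\alpha}}+C_\alpha B^2.$$

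**Remark 3.** The exponent comes from balancing two sources of information. Suppose a fraction $\varepsilon\gg q$ of the packets is slow. The actual delay shows a slow packet with probability $\varepsilon$. The virtual delay is nearly exponential, and it reveals the shape of the slow delays mainly when it is short, which has probability of order $q/\varepsilon$. The sum $\varepsilon+q/\varepsilon$ is smallest at $\varepsilon=\sqrt q$.

## VI. Proofs of Main Results

By rescaling time, we take $B=1$. We write $\gamma=\gamma^\star$ and omit the argument of $L_{k,j}$, $L_k$ and $X_k$ when it equals $\gamma$. Put
$$\lambda=\mathbb E L_k,\qquad v=\mathbb E X_k^2.$$
Note that $\gamma+\mu\le\lambda\le1+\mu$ and $\lambda\ge\mathbb E D/q$.

### A. Preliminary Lemmas

The variance bound (10) below is the reason that $\alpha$ disappears from the minimax regret.

**Lemma 1.** We have
$$\mathbb E\sum_jL_{k,j}^2=2\gamma\lambda,\qquad \mathbb E L_k^2=2(\gamma+\mu)\lambda\le2\lambda^2, \tag{8}$$
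$$|X_k|\le L_k/2,\qquad \mathbb E L_k^4\le C(\lambda^4+\lambda^2), \tag{9}$$
$$4v\le\min\{(1-\gamma)\lambda^2,\ 2\gamma\lambda\}. \tag{10}$$

*Proof.* The first identity in (8) restates $\mathbb E X_k=0$. The second follows from (4) with $Z_j=L_{k,j}$.

Each summand of $X_k$ equals $t(t-2\gamma)/2$ with $t=L_{k,j}\in[0,1]$. Since $|t-2\gamma|\le1$, we get $|X_k|\le L_k/2$.

The variable $D^{\rm v}$ is zero with probability $q$. Otherwise it is a delay $D$ plus an independent copy of $D^{\rm v}$. Therefore
$$\mathbb E(D^{\rm v})^n=\sum_{i=1}^n\binom ni\,r\,\mathbb E[D^i]\ \mathbb E(D^{\rm v})^{n-i}.$$
Here $r\mathbb E D\le\lambda$, and (8) gives $r\mathbb E D^i\le r\mathbb E D^2\le2\lambda^2$ for $i\ge2$. Starting from $\mathbb E(D^{\rm v})^2\le2\lambda^2$, we obtain
$$\mathbb E(D^{\rm v})^3\le12\lambda^3+2\lambda^2,\qquad \mathbb E(D^{\rm v})^4\le72\lambda^4+16\lambda^3+2\lambda^2.$$
Together with $\mathbb E L_{k,1}^4\le\mathbb E L_{k,1}^2\le2\lambda^2$, this proves (9).

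Now apply (4) to the summands of $X_k$. The cross term vanishes because $\mathbb E X_k=0$, so
$$4v=\mathbb E\sum_jL_{k,j}^2(L_{k,j}-2\gamma)^2\le2\gamma\lambda.$$
For the other bound, we claim that $t=L_{k,j}$ satisfies
$$t^2(t-2\gamma)^2\le(1-2\gamma)\big(t^2-\gamma^2\mathbf 1\{j=1\}\big)+2\gamma^3t.$$
Both terms on the right are nonnegative, since $L_{k,1}\ge\gamma$. If $t\ge2\gamma$, then $t(t-2\gamma)$ is at most both $1-2\gamma$ and $t^2-\gamma^2$, so the first term suffices. If $t<2\gamma$, then $t(2\gamma-t)\le\gamma^2$ and $2\gamma-t\le2\gamma$, so the second suffices.

Sum over $j$ and take expectations. Using $2\gamma\lambda-\gamma^2\le\lambda^2$ and $\gamma\le\min\{\lambda,1/2\}$,
$$4v\le(1-2\gamma)(2\gamma\lambda-\gamma^2)+2\gamma^3\lambda\le(1-2\gamma+2\gamma^2)\lambda^2\le(1-\gamma)\lambda^2.\qquad\blacksquare$$

The next lemma converts regret into squared error. Inequalities of this kind appear in [1], [5]. We need the exact factor $1/2$, and we must allow waits after a NACK. Let
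$$\Delta_k=T_k-L_k=\sum_jW_{k,j}-(\gamma-D_k^{\rm a})^+.$$

**Lemma 2.** Every policy in $\Pi$ satisfies
$$R_K\ge\tfrac12\sum_{k<K}\mathbb E\Delta_k^2-\lambda-\tfrac12. \tag{11}$$
If the policy uses in epoch $k$ a threshold $x_k$ computed from earlier epochs, then
$$R_K\le\tfrac12\sum_{k\le K}\mathbb E(x_k-\gamma)^2. \tag{12}$$

*Proof.* Let $f(t)=t^2/2-(\gamma+\mu)t$. Since $D^F_{k,1}$ is independent of $T_{k-1}$, (1) gives
$$R_K=\sum_{k\le K}\mathbb E f(T_k)-\mathbb E D^F\,\mathbb E T_K.$$
By (8), $\mathbb E f(L_k)=0$. Also,
$$f(T_k)-f(L_k)=\tfrac12\Delta_k^2+(L_k-\gamma-\mu)\Delta_k.$$

When $W_{k,j}$ is chosen, the delays still to come in the epoch have conditional mean sum $\mu$, by memorylessness. The conditional mean of $L_k-\gamma-\mu$ at that moment is therefore
$$b_{k,j}=(D_k^{\rm a}-\gamma)^++\sum_{i=2}^jD_{k,i}\ge0.$$
Since $b_{k,1}(\gamma-D_k^{\rm a})^+=0$, we obtain
$$R_K=\sum_{k\le K}\mathbb E\Big[\tfrac12\Delta_k^2+\sum_jb_{k,j}W_{k,j}\Big]-\mathbb E D^F\,\mathbb E T_K. \tag{13}$$
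Now (11) follows from $\mathbb E D^F\le1$ and $\mathbb E T_K\le\lambda+\frac12+\frac12\mathbb E\Delta_K^2$.

For a threshold $x_k$, the bracket in (13) is at most $\frac12(x_k-\gamma)^2$ when $D_k^{\rm a}\le\gamma$. It equals $\frac12((x_k-\gamma)^2-b_{k,1}^2)$ when $\gamma<D_k^{\rm a}\le x_k$, and it vanishes otherwise. This proves (12). $\blacksquare$

**Lemma 3.** Let $\bar L(x)$ be the average of $L_i(x)$ over a finite set of epochs, and let $\Phi'=-\bar L$. Let $\hat x$ minimize $|\Phi|$ on $[0,1/2]$, and put $Y=|\Phi(\gamma)|/\bar L(\gamma)$. Then
$$|\hat x-\gamma|\le2Y,\qquad(\hat x-\gamma)^2\le Y^2+6Y^3/\gamma.$$

*Proof.* Put $\delta=|\hat x-\gamma|$. The function $\Phi$ is strictly decreasing and does not change sign between $\gamma$ and $\hat x$. Thus $|\Phi(\gamma)|\ge\big|\int_\gamma^{\hat x}\bar L\big|$.

If $\hat x\ge\gamma$, monotonicity of $\bar L$ gives $\delta\le Y$. If $\hat x<\gamma$, use $\bar L(x)\ge(x/\gamma)\bar L(\gamma)$ for $x\le\gamma$ to get
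$$Y\ge\delta-\frac{\delta^2}{2\gamma}\ge\frac\delta2.$$
In both cases $\delta-Y\le2Y^2/\gamma$ and $\delta+Y\le3Y$, which gives the claims. $\blacksquare$

We use two published inequalities.

- *Lower tail* [15]. If $U$ is the average of $k$ i.i.d. nonnegative variables with mean $1$ and second moment at most $2$, then
$$\Pr(U<1/2)\le e^{-k/16}. \tag{14}$$
- *Van Trees* [10]. Suppose a regular one-parameter family has Fisher information at most $I$ on an interval of length $d$. Under the squared-cosine prior on that interval, whose information is less than $40/d^2$, every estimator based on $k$ i.i.d. observations has mean squared error at least $1/(kI+40/d^2)$.

The families below are regular: their mass functions are smooth in the parameter, with fixed support and exponential tails.

**Lemma 4.** Consider a regular family of channels with $D^B=0$, parametrized by the optimal threshold $\gamma$ on an interval of length $d$. Suppose that $\Pr(D=0)\ge p$ and $\lambda\le\lambda_0$ throughout the family, and that one epoch has Fisher information at most $I$. Then every policy in $\Pi$ satisfies
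$$\sup_\gamma R_K\ge\frac p2\sum_{k<K}\frac1{kI+40/d^2}-\lambda_0-\frac12.$$
For policies in $\Pi^{\rm v}$, it suffices that $I$ bound the information in $(D^{\rm a},D^{\rm v})$.

*Proof.* Let $\widehat W_k$ be the total wait that the policy would use in epoch $k$ if $D_k^{\rm a}$ were replaced by $0$. It is a function of the seed and the first $k$ epochs. For a policy in $\Pi^{\rm v}$, it uses only their actual and virtual delays. Since $D_k^{\rm a}$ is independent of all the other data,
$$\mathbb E\Delta_k^2\ge\Pr(D=0)\,\mathbb E(\widehat W_k-\gamma)^2.$$
Average (11) over the prior, and apply the van Trees inequality to each $\widehat W_k$, conditionally on the seed. $\blacksquare$

### B. Proof for Theorem 1

Define
$$\delta_k=\hat\gamma_k-\gamma,\qquad \xi_k=\frac1{k\lambda}\sum_{i\le k}X_i,\qquad U_k=\frac1{k\lambda}\sum_{i\le k}L_i.$$
Lemma 3 applies with $Y=|\xi_k|/U_k$. By (8), $U_k$ satisfies (14) and $\mathbb E(U_k-1)^2\le1/k$. Also, $\mathbb E\xi_k^2=v/(k\lambda^2)$ and $|\delta_k|\le1/2$. We bound $\sum_k\mathbb E\delta_k^2$ over three ranges, some of which may be empty.

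*1) The range $k\le\lambda^{-2}$.* The equation defining $\hat\gamma_k$ gives
$$2k\hat\gamma_k^2\le2\hat\gamma_k\sum_{i\le k}L_i(\hat\gamma_k)=\sum_{i\le k}\sum_jL_{i,j}(\hat\gamma_k)^2\le k\hat\gamma_k^2+\sum_{i\le k}\sum_jD_{i,j}^2.$$
By (8), $\mathbb E\hat\gamma_k^2\le2\gamma\lambda$. Hence $\mathbb E\delta_k^2\le2\gamma\lambda+\gamma^2\le3\lambda^2$, and this range contributes at most $3$.

*2) The range $\lambda^{-2}<k\le\gamma^{-2}$.* Lemma 3, (10) and (14) give
$$\mathbb E\delta_k^2\le16\,\mathbb E\xi_k^2+e^{-k/16}\le\frac{8\gamma}{\lambda k}+e^{-k/16}.$$
Put $u=\gamma/\lambda\le1$. This range contributes at most $8u(1+2\ln(1/u))+C$, which is bounded by an absolute constant.

*3) The range $k>\gamma^{-2}$.* Here $k>\lambda^{-2}$ as well. By (9) and (10),
$$\mathbb E\xi_k^4\le\frac{3v^2}{k^2\lambda^4}+\frac{\mathbb E X_1^4}{k^3\lambda^4}\le\frac C{k^2}+\frac{C(1+\lambda^{-2})}{k^3}\le\frac C{k^2}.$$
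For $U\ge1/2$ we have $U^{-2}\le1+6|U-1|$. Lemma 3 and Hölder's inequality now give
$$\begin{aligned}
\mathbb E\delta_k^2&\le\mathbb E\xi_k^2+6\,\mathbb E\big[\xi_k^2|U_k-1|\big]+\frac{48}\gamma\mathbb E|\xi_k|^3+e^{-k/16}\\
&\le\frac v{k\lambda^2}+\frac C{\gamma k^{3/2}}+e^{-k/16}.
\end{aligned}$$
The last two terms sum to at most $C$ over $k>\gamma^{-2}$.

Combining the three ranges with (12), we obtain
$$R_K\le\frac v{2\lambda^2}\ln^+(K\gamma^2)+C.$$
Then (6) follows from (10) and $2\gamma/\lambda\le q/\mathbb E D$.

To prove (7), put $t=\ln K$. If $K\gamma^2\ge1$, then
$$\begin{aligned}
(1-\gamma)\ln(K\gamma^2)&=t+(2\ln\gamma-\gamma t)+2\gamma\ln(1/\gamma)\\
&\le t+2\ln(2/t)-2+2/e\ \le\ t-2\ln t+1.
\end{aligned}$$
Otherwise the logarithmic term in (6) vanishes, while $t-2\ln t>0$. $\blacksquare$

### C. Proof for Theorem 2

Let $D^B=0$, and let $D$ equal $1$ with probability $\varepsilon$ and $0$ otherwise. Equation (5) becomes
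$$\frac\varepsilon{1-\varepsilon}=\frac{q\gamma^2}{1-2\gamma}. \tag{15}$$
We keep $\alpha$ fixed and use (15) to parametrize these channels by $\gamma\in[a,2a]$, where $a=\min\{1/\ln K,\,1/26\}$. On this interval $\varepsilon\le a$ and $\lambda\le\gamma+\varepsilon/q\le1$.

One packet carries information $\varepsilon(1-\varepsilon)$ about the log-odds. An epoch contains $1/q$ packets on average, and the law of their number does not depend on $\gamma$. The information about $\gamma$ in one epoch is therefore
$$\frac{\varepsilon(1-\varepsilon)}q\left(\frac{2(1-\gamma)}{\gamma(1-2\gamma)}\right)^2\le\frac{4(1-\gamma)^2}{(1-2\gamma)^3}\le\frac4{1-12a}.$$
The factor $q$ has cancelled. Lemma 4 yields
$$R_K^\star(\alpha)\ge\frac{1-13a}8\sum_{k<K}\frac1{k+10/a^2}-\frac32\ge\frac{1-13a}8\ln\frac{Ka^2}{11}-\frac32.$$
For $\ln K\ge26$ we have $a=1/\ln K$, and the right side is at least $\frac18(\ln K-2\ln\ln K)-C$. Smaller $K$ are covered by enlarging $C$. $\blacksquare$

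**Remark 4.** These channels have atoms, whereas [1] assumes absolutely continuous delays bounded away from zero. Theorem 2 also holds for the supremum over such laws. Scale $D$ by $1-4\eta$, and add an independent uniform variable on $[\eta,2\eta]$ to each link. The added variables can be treated as part of the seed in Lemma 4. By (5), the optimal thresholds converge uniformly as $\eta\to0$, so the same bound follows for each fixed $K$.

### D. Proof for Theorem 3

*1) Upper bound.* Fix $\mathbb P$, and write $\gamma(q)$ for the root of (5). Put
$$H=q\,\mathbb E\big[((\gamma-D)^+)^2\big],\qquad \ell=\mathbb E D+q\,\mathbb E(\gamma-D)^+.$$
Implicit differentiation gives $d\gamma/d\ln q=-H/(2\ell)$.

By (5), $H=\mathbb E D^2-2\gamma\mathbb E D\le(1-2\gamma)\mathbb E D$. Also, $H\le\gamma q\,\mathbb E(\gamma-D)^+$. Add these inequalities with weights $\gamma$ and $1-2\gamma$ to obtain
$$\frac H\ell\le\frac{\gamma(1-2\gamma)}{1-\gamma}=3-2(1-\gamma)-\frac1{1-\gamma}\le\kappa. \tag{16}$$
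Thus the threshold is $(\kappa/2)$-Lipschitz in $\ln q$.

After $k$ epochs, use the threshold $\gamma(\hat q_k)$, where $\hat q_k=k/\sum_{i\le k}M_i$. The ratio $U=q/\hat q_k$ is an average of the variables $qM_i$. They have mean $1$, second moment at most $2$ and fourth moment at most $24$. For $U\ge1/2$, we have $\ln^2U\le(U-1)^2(1+6|U-1|)$. Together with (14), this gives
$$\mathbb E\big(\gamma(\hat q_k)-\gamma\big)^2\le\frac{\kappa^2}{4k}+\frac C{k^{3/2}}+e^{-k/16}.$$
By (12), $R_K\le\frac{\kappa^2}8\ln K+C$ for every $\alpha$.

*2) Lower bound.* Use the two-point delay of Section VI-C, but now fix $\varepsilon$ and let (15) determine $q$ from $\gamma$. Let $\gamma$ range over a short interval around $1-1/\sqrt2$, the point at which the last inequality in (16) is tight. For small $\varepsilon$ this defines valid channels, and $\alpha\to1$ uniformly as $\varepsilon\to0$.

Only $M_k$ is informative, and its Fisher information about $\ln q$ is $1/\alpha$. Its information about $\gamma$ is therefore
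$$\frac4\alpha\left(\frac{1-\gamma}{\gamma(1-2\gamma)}\right)^2.$$
Lemma 4 gives regret at least $\frac{1-\varepsilon}{2I}\ln K-O(1)$, where $I$ is the maximum of this expression on the interval. Divide by $\ln K$ and let $K\to\infty$. Then let $\varepsilon$ and the interval length tend to zero, so that $I\to4/\kappa^2$. $\blacksquare$

### E. Proof for Theorem 4

*1) Lower bound.* For $q>1/4$, the claim follows from Theorem 2. Let $q\le1/4$ and $\varepsilon=\sqrt q$. For $\theta\in[1/8,1/4]$, take $D^B=0$ and
$$\Pr(D=1)=\varepsilon\theta,\qquad\Pr(D=\tfrac12)=\varepsilon(1-2\theta),\qquad\Pr(D=0)=p_0=1-\varepsilon(1-\theta).$$
The mean delay $\varepsilon/2$ does not depend on $\theta$, and $p_0\ge1/2$.

By (5), $y=2\gamma$ satisfies $y\le\frac12+\theta\le\frac34$ and
$$\tfrac12+\theta-y=\tfrac12\varepsilon p_0y^2,\qquad\text{so}\qquad\frac{dy}{d\theta}=\frac{1-\varepsilon^2y^2/2}{1+\varepsilon p_0y}\ge\frac12.$$
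We may thus parametrize the family by $\gamma$, on an interval of length at least $1/32$. This multiplies the Fisher information by at most $16$.

The information about $\theta$ in $D^{\rm a}$ is
$$\frac{\varepsilon^2}{p_0}+\frac{4\varepsilon}{1-2\theta}+\frac\varepsilon\theta\le C\sqrt q.$$

For the virtual delay, put $h=q/(\alpha\varepsilon)\le\frac43\sqrt q<1$. The integer $2D^{\rm v}$ has generating function
$$\frac q{1-\alpha\,\mathbb E z^{2D}}=\frac h{(1-\theta+h)-(1-2\theta)z-\theta z^2}.$$
Let $x_1>0>x_2$ be the roots of
$$(1-\theta+h)x^2-(1-2\theta)x-\theta=(x-1)\big((1-\theta)x+\theta\big)+hx^2. \tag{17}$$
The discriminant is $1+4\theta h$. With $\omega=x_2/x_1$, partial fractions give
$$P_n:=\Pr(2D^{\rm v}=n)=\frac{h\,x_1^{n+1}(1-\omega^{n+1})}{\sqrt{1+4\theta h}}.$$

The roots are smooth functions of $(\theta,h)$ on the compact set $[1/8,1/4]\times[0,1]$, and their sum is positive. Hence $x_1\ge c$, $|\partial_\theta\omega|\le C$, and $|\omega|\le\omega_0$ for an absolute $\omega_0<1$. From (17), we also get $0\le1-x_1\le h$ and
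$$\partial_\theta x_1=\frac{(1-x_1)^2}{\sqrt{1+4\theta h}}\le h^2.$$
It follows that
$$|\partial_\theta\ln P_n|\le C\big(h+(n+1)h^2+(n+1)\omega_0^n\big).$$

We have $P_n\le2h$, and (4) gives $\sum_nn^2P_n=(1+2\theta)/h+2/h^2\le4/h^2$. Therefore
$$\sum_nP_n(\partial_\theta\ln P_n)^2\le Ch\le C\sqrt q.$$
Since $D^{\rm a}$ and $D^{\rm v}$ are independent, Lemma 4 applies to $\Pi^{\rm v}$ with $I=C\sqrt q$, $p=1/2$ and $\lambda_0=1/q$. This proves the lower bound.

*2) Upper bound.* Put $Q=q^{-1/2}$, so $r\le Q^2$. The main task is to estimate $N$ in (3) with mean squared error $O(Q\lambda^2/k)$. We use the Laplace transform of the virtual delay and correct its bias with the actual delays.

For $s>0$, let
$$\varphi=\mathbb E e^{-sD^{\rm v}},\qquad\rho_s(t)=\frac{t^2}2-\frac{e^{-st}-1+st}{s^2}.$$
Then $1/\varphi=1+r\,\mathbb E(1-e^{-sD})\le1+s\mu$. Since $N=\frac r2\mathbb E D^2$,
$$N=\frac{1+s\mu-1/\varphi}{s^2}+r\,\mathbb E\rho_s(D^{\rm a}). \tag{18}$$
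Moreover, $0\le\rho_s(t)\le\min\{st^3/6,\,t^2/2\}$, so $\rho_s(t)^2\le st$ on $[0,1]$.

After $k\ge2$ epochs, form two disjoint groups of $n=\lfloor k/2\rfloor$ epochs. Let $\tilde\mu$ be the mean virtual delay in the first group. Compute $\widehat N$ from the second group as follows.

- If $\tilde\mu\le\sqrt Q$, replace the two expectations in $N=\frac12\mathbb E(D^{\rm v})^2-\mu^2$ by sample means, as in [1].
- If $\tilde\mu>\sqrt Q$, set $s=\tilde\mu/Q$, and replace $\mu$, $\varphi$ and $\mathbb E\rho_s(D^{\rm a})$ in (18) by sample means.

Let $\Phi(x)$ be $\widehat N$ plus the average of $\frac12L_{i,1}(x)^2-xL_i(x)$ over the second group. The next threshold $\hat x$ minimizes $|\Phi|$ on $[0,1/2]$. With threshold $0$ in the first two epochs, this defines a policy in $\Pi^{\rm v}$.

Condition on the first group, and suppose that $|\tilde\mu-\mu|\le1/2$.

In the first case, $\lambda\le1+\mu\le3\sqrt Q$. The sample mean $\hat\mu$ satisfies
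$$\mathbb E(\hat\mu^2-\mu^2)^2\le\|\hat\mu-\mu\|_4^2\,\|\hat\mu+\mu\|_4^2\le C\,\mathbb E(D^{\rm v})^4/n.$$
The sample second moment has variance at most $\mathbb E(D^{\rm v})^4/n$. By (9), $\mathbb E(\widehat N-N)^2\le CQ\lambda^2/n$.

In the second case, $\tilde\mu/2\le\mu\le3\tilde\mu/2$, $s^2\ge1/Q$ and $s\mu\ge1/2$. Restrict to the event that the sample mean $\hat\varphi$ is at least $\varphi/2$. There $|1/\hat\varphi-1/\varphi|\le2|\hat\varphi-\varphi|/\varphi^2$. Since $\operatorname{Var}(e^{-sD^{\rm v}})\le\varphi$, the three estimated terms in (18) have mean squared errors at most $1/n$ times
$$\frac{\mathbb E(D^{\rm v})^2}{s^2}\le2Q\lambda^2,\qquad\frac{4(1+s\mu)^3}{s^4}\le\frac{C\mu^3}s\le CQ\lambda^2,\qquad r^2s\,\mathbb E D=rs\mu\le2Q\lambda^2.$$

In both cases, $|\frac12L_{i,1}^2-\gamma L_i|\le L_i/2$. By (8), the remaining average in $\Phi(\gamma)$ has variance at most $\lambda^2/(2n)$, and by (3) its mean is $-N$.

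Let $G$ be the event that $|\tilde\mu-\mu|\le1/2$, that $\bar L(\gamma)\ge\lambda/2$ on the second group, and, in the second case, that $\hat\varphi\ge\varphi/2$. We have shown that
$$\mathbb E[\Phi(\gamma)^2\mathbf 1_G]\le CQ\lambda^2/k.$$
Now $D_i^{\rm v}\le M_i$. Also, when $|\tilde\mu-\mu|\le1/2$, the bound $\mu\le r$ keeps $\varphi$ above a positive number depending only on $\alpha$. Markov's inequality for fourth moments and (14) therefore give $\Pr(G^c)\le C_\alpha/k^2$, uniformly over $\mathbb P$. By Lemma 3,
$$\mathbb E(\hat x-\gamma)^2\le\frac{16}{\lambda^2}\mathbb E[\Phi(\gamma)^2\mathbf 1_G]+\Pr(G^c)\le\frac{CQ}k+\frac{C_\alpha}{k^2}.$$
Summing over $k$ in (12) completes the proof. $\blacksquare$

## VII. Conclusion

For bounded delays and no frequency constraint, we determined the minimax AoI regret up to an additive constant and showed that it is the same for every packet loss probability. This conclusion depends on what the sensor records. If it keeps only the actual and virtual delays, the minimax regret grows by a factor of order $(1-\alpha)^{-1/2}$.

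Two questions about this restricted class remain open. We have not identified its leading constant, and our matching policy uses $\alpha$, so we do not know whether the same order is attainable without it.
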